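\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{A Superlinear Lower Bound for Selecting the Best Sample under Smoothed Hamming and Generalized Huber Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the quasi-convex smoothed Hamming loss of Gokcesu and Gokcesu, the best of $N$ samples can be found in $O(N\log N)$ time and verified in $O(N)$ time. We prove that finding it in exact arithmetic takes $\Omega(N\log\log N)$ operations, even for randomized algorithms that only slightly outperform guessing. The bound holds when inner products have unit cost, and is then tight. With scalar operations, $O(N\log^{2/3}N)$ suffice. If the loss is known only through evaluations, $N\log N$ is optimal for deterministic algorithms.
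\end{abstract}

\section{Introduction}
In statistics and learning, a dataset $x_1,\ldots,x_N$ is commonly summarized by minimizing a cumulative loss \cite{huber}
\begin{align}
C(x)=\sum_{i=1}^N L(x-x_i).
\end{align}
When the summary must be one of the samples, the minimizer is called a medoid \cite{newling}. For three classical losses, it can be found in linear time:
\begin{enumerate}
\item Square loss: take the sample nearest to the mean.
\item Absolute loss: select a median \cite{bfprt}.
\item Huber loss: locate the zero of the piecewise linear function $C'$ by pruning its breakpoints, as in \cite{brucker}.
\end{enumerate}

The last two are robust but not smooth. As smooth alternatives, Gokcesu and Gokcesu introduced the generalized Huber loss \cite{gg21} and the bounded smoothed Hamming loss \cite{gg22},
\begin{align}
L_{GH}(x)&=\frac1k\log(e^{kx}+e^{-kx}+\beta),\\
L_H(x)&=-\frac{1}{e^{kx}+e^{-kx}+2}.
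\end{align}
For data in $[0,1]$, they show that $L_H$ with $k=2.633$ gives a quasi-convex objective. They note that a solution from the sample set then costs $O(N\log N)$ \cite[Sec.~IV-C]{gg22}. In \cite[Alg.~1]{gg21}, a binary search of the same cost finds the two samples that enclose the continuous minimizer.

It is natural to ask whether smoothing really costs more than linear time. Sorting is not the obstacle, since the pivots of a binary search can be found by selection. The usual tools for superlinear lower bounds, the degree bound of Strassen \cite{strassen} and the component count of Ben-Or \cite{benor}, do not apply directly. A proposed answer can be checked in $O(N)$ operations, so the inputs with a given answer form only $2^{O(N)}$ components. We know of no earlier superlinear bound for this problem.

We prove an $\Omega(N\log\log N)$ bound for both losses, and more generally for rational losses whose derivative has a complex pole. We apply the component count to a \emph{union} of computation paths, and repeat the argument at every scale of a Cantor-like dataset. Two other ingredients are borrowed: a test for a hypersurface must compute a multiple of its equation \cite{bls}, and widely separated scales can be used against randomized trees \cite{gkms}.

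Section~\ref{sec:model} describes the losses and the model. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} gives algorithms faster than $N\log N$. Section~\ref{sec:oracle} shows that such a gain requires the formula of the loss. Section~\ref{sec:conc} discusses what remains open.

\section{Rational Losses and Their Medoids}\label{sec:model}
\begin{definition}\label{def:adm}
Let $\chi(x)=x$ or $\chi(x)=e^{kx}$ with $k>0$. An even, real analytic loss $L:\R\to\R$ is \emph{admissible} if:
\begin{enumerate}
\item $L''(0)>0$.
\item Either $L$, or $e^{\alpha L}$ for some $\alpha>0$, is a rational function of $\chi(x)$.
\item Every dataset in $[0,1]$ has a point $\theta\in[0,1]$ such that $C'(x)$ has the sign of $x-\theta$ on $[0,1]$.
\end{enumerate}
Then $\psi=L'$ is rational in $\chi(x)$, hence meromorphic on $\CC$. We call $L$ \emph{singular} if $\psi$ has a pole in $\CC$.
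\end{definition}

\begin{example}
The loss $L_{GH}$ with $\beta\geq0$, which includes log-cosh, is admissible and singular. So are the Cauchy loss $\log(1+x^2/4)$ and the Geman--McClure loss $x^2/(x^2+4)$. All three are strictly convex on $[-1,1]$.
\end{example}

The next lemma is the quasi-convexity theorem of \cite{gg22} in the strict form that we need.

\begin{lemma}\label{lem:strict}
Let $L=L_H$ and $0<k<2\ln(2+\sqrt3)=2.6339\ldots$ For data in $[0,1]$, we have $C''>0$ at every zero of $C'$ in $[0,1]$. Hence $L_H$ is admissible and singular.
\begin{proof}
With $t=\tanh(kx/2)$, we have
\begin{align*}
L_H'=\tfrac k4\,t(1-t^2),\qquad L_H''=\tfrac{k^2}{8}(1-3t^2)(1-t^2).
\end{align*}
Let $C'(x)=0$, and give $t_i=\tanh(k(x-x_i)/2)$ a probability proportional to $1-t_i^2$. Then $\mathbb{E}[t_i]=0$. Also $-p\leq t_i\leq q$, where $p=\tanh(k(1-x)/2)$ and $q=\tanh(kx/2)$. From $(t_i+p)(q-t_i)\geq0$ and the concavity of $\tanh$,
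\begin{align*}
\mathbb{E}[t_i^2]\leq pq\leq\tanh^2(k/4)<1/3.
\end{align*}
Thus $C''(x)>0$. Since $C'(0)\leq0\leq C'(1)$, the third condition follows. The first two are immediate, and $\psi$ has a pole at $\pi\sqrt{-1}/k$.
\end{proof}
\end{lemma}

\begin{definition}\label{def:model}
An \emph{algorithm} for size $N$ is a finite computation tree. It receives $\chi(x_1),\ldots,\chi(x_N)$ for free, where $x_i\in[0,1]$. A \emph{step} does one of the following:
\begin{enumerate}
\item It evaluates a real polynomial of degree at most two in all the numbers available so far.
\item It takes the reciprocal of an available number, which must be nonzero.
\item It branches three ways on the sign of an available number.
\end{enumerate}
Each leaf names an index $i$, which is correct if it minimizes $C(x_i)$. The cost is the depth of the tree. A randomized algorithm of cost $T$ is a distribution over trees of depth at most $T$. An algorithm is \emph{scalar} if every polynomial step is a single addition, subtraction or multiplication of available numbers or constants.
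\end{definition}

Scalar algorithms are the usual algebraic computation trees. General algorithms are stronger, since an inner product of any length is one step.

\begin{remark}
A sample is a medoid exactly when it is no worse than the nearest distinct sample on each side. This can be checked with $O(N)$ scalar steps, by comparing values of $C$ or of $e^{\alpha C}$.
\end{remark}

\section{Superlinear Lower Bound for Singular Losses}\label{sec:lower}
Throughout this section, $L$ is admissible and singular.

\subsection{Preliminaries}
We use two published results.
\begin{itemize}
\item \emph{Milnor \cite{milnor}.} A subset of $\R^p$ defined by polynomial equations of degree at most two has at most $2\cdot3^{p-1}$ connected components.
\item \emph{Schinzel \cite{schinzel}.} Let $f_1,\ldots,f_n$ be nonconstant rational functions over a field of characteristic zero, with $n\geq3$. Then the reduced numerator of $\sum_jf_j(a_j)$ is irreducible over that field.
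\end{itemize}

Fix integers $n>K\geq3$, distinct points $z_1,\ldots,z_K\in[0,1]$ and real constants $c_1,\ldots,c_K$. Let $r_l$ be the real rational function with $r_l(\chi(x))=\psi(z_l-x)$. It has no pole in $U=\chi([0,1])$. Define
\begin{align}\label{eq:Psi}
\Psi_l(a)=c_l+\sum_{j=1}^nr_l(a_j),
\end{align}
which will play the role of $C'(z_l)$. Finally, let $\kappa=\lfloor(K-1)/2\rfloor$ and
\begin{align}\label{eq:Phi}
R=(\kappa!)^{\lfloor(n-K)/\kappa\rfloor},\qquad \Phi=\frac{\log_3R-n-4K}{6}.
\end{align}

\begin{lemma}\label{lem:indep}
The functions $1,r_1,\ldots,r_K$ are linearly independent.
\begin{proof}
The poles of $\psi$ have finitely many distinct real parts. Let $\zeta$ be a pole with the largest real part. In a nontrivial combination of the functions $\psi(z_l-x)$, take the smallest $z_l$ that occurs. No other term has a pole at $x=z_l-\zeta$, so the combination is not constant.
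\end{proof}
\end{lemma}

\subsection{The Joint Cost of Several Tests}
We show that approximating all $K$ hypersurfaces $\Psi_l=0$ takes at least $\Phi$ steps. First, we find a slice on which they enclose many cells.

\begin{lemma}\label{lem:cells}
Let $G\in\R[a_1,\ldots,a_n]$ be nonzero and divisible by the reduced numerator of each $\Psi_l$. Then there is $b\in\CC^K$ with $G(\cdot,b)\not\equiv0$, and there are $R$ disjoint, nonempty open subsets of $\R^{n-K}$ on whose boundaries $G(\cdot,b)$ vanishes.
\begin{proof}
By Lemma~\ref{lem:indep}, there are $p_1<\dots<p_K$ in $U$ with $\det(r_l(p_i))\neq0$. Hence some real combination $g=\sum_l\lambda_lr_l$ has $g(p_i)=(-1)^{i+1}$. This nonconstant rational function has $\kappa$ strict local minimizers $v_1,\ldots,v_\kappa$ inside $U$. Choose disjoint closed intervals $V_i\subset U$ around them and $\mu>0$ such that $g\geq g(v_i)$ on $V_i$, and $g\geq g(v_i)+\mu$ at its endpoints.

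Split the first $n-K$ coordinates into blocks of length $\kappa$. Fill each complete block with a permutation of $v_1,\ldots,v_\kappa$, and any remaining coordinates with $v_1$. This gives $R$ points $a^*$. The corresponding products $V$ of the intervals $V_i$ are disjoint boxes. By symmetry, $\Psi_l(a^*,b)$ is the same for all these points.

Consider the map $b\mapsto(\Psi_l(a^*,b))_{l\leq K}$ on the nonempty Zariski open set where no $b_i$ is a pole and $G(\cdot,b)\not\equiv0$. Its Jacobian $\det(r_l'(b_i))$ is not identically zero, because the $r_l'$ are linearly independent. The map is therefore dominant, and its image contains the complement of a hypersurface in $\CC^K$. In particular, the image meets every nonempty open subset of $\R^K$. So we can choose $b$ such that the numbers $e_l=\Psi_l(a^*,b)$ are real and
\begin{align*}
e_l\neq0,\qquad\lambda_le_l\leq0,\qquad\sum_l|\lambda_le_l|<\mu.
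\end{align*}

Each $\Psi_l(\cdot,b)$ is now real on each box $V$. The set
\begin{align*}
\Omega=\{a\in V:\ e_l\Psi_l(a,b)>0\text{ for all }l\}
\end{align*}
contains $a^*$, and $\sum_l\lambda_l\Psi_l\leq0$ on its closure. On $\partial V$, however,
\begin{align*}
\sum_l\lambda_l\Psi_l(a,b)=\sum_l\lambda_le_l+\sum_j\big(g(a_j)-g(a_j^*)\big)>0.
\end{align*}
Thus the closure of $\Omega$ lies in the interior of $V$. At each point of $\partial\Omega$ some $\Psi_l(\cdot,b)$ vanishes, and so does $G(\cdot,b)$.
\end{proof}
\end{lemma}

\begin{definition}\label{def:prog}
A \emph{program} of length $S$ is a sequence of $S$ polynomial and reciprocal steps in the field $\R(a_1,\ldots,a_n)$, with $K$ marked nonzero values $F_1,\ldots,F_K$ (repetitions allowed). Set $W_0=1$. Set $W_{t+1}=W_t^2$ after a polynomial step, and $W_{t+1}=W_t^2v$ after a step that inverts $v$. With $W=W_S$, the \emph{polynomial of the program} is
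\begin{align*}
G=\prod_{l=1}^K(W^2F_l).
\end{align*}
\end{definition}

\begin{lemma}\label{lem:prog}
The functions $W$ and $WF_l$ are nonzero polynomials of degree at most $2^S$. The program runs without division by zero at every complex point where $W\neq0$. For $b\in\CC^K$ and $\delta>0$, the set
\begin{align}\label{eq:super}
\{a\in\R^{n-K}:|G(a,b)|^2\geq\delta\}
\end{align}
has at most $3^{n+6S+4K}$ components.
\begin{proof}
We claim that $W_t$, and $W_tv$ for each value $v$ available at time $t$, are polynomials of degree at most $2^t$. This holds at $t=0$, and each such quantity at time $t+1$ is a quadratic form in those at time $t$. Moreover, $W_t$ divides $W_{t+1}$, and so does $W_tv$ when $v$ is inverted. This proves the first two statements.

Extend the program to compute $G$, using at most $3S+2K$ steps in total. Take as real unknowns the coordinates of $a$, the real and imaginary parts of each computed value, and one further unknown $w$. Each step gives two equations of degree at most two, a reciprocal being written as $vv'=1$. Add the equation $|G|^2=\delta+w^2$. Since $W$ divides $G$, the solutions project exactly onto \eqref{eq:super}. There are at most $n+6S+4K$ unknowns, and Milnor's bound applies.
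\end{proof}
\end{lemma}

\begin{proposition}\label{prop:joint}
For every $\gamma>0$ there is $\eta>0$, depending only on $\gamma$ and the functions $\Psi_l$, with the following property. Given a program, let $E$ be the set of $a'\in U^{n-1}$ such that, for every $l$, some $u\in U$ satisfies
\begin{align*}
G(a',u)=0,\qquad|\Psi_l(a',u)|\leq\eta.
\end{align*}
If $E$ has Lebesgue measure at least $\gamma$, then $S\geq\Phi$.
\begin{proof}
Otherwise, for each $\eta=1/\nu$ there is a program of length less than $\Phi$ whose compact set $E_\nu$ has measure at least $\gamma$. Scale its polynomial to have a unit coefficient vector, and call the result $G_\nu$. The degrees are bounded, so after passing to a subsequence we have $G_\nu\to G\neq0$. The set $E_\infty=\limsup E_\nu$ has measure at least $\gamma$. By compactness of $U$, for every $a'\in E_\infty$ and every $l$, the functions $G(a',\cdot)$ and $\Psi_l(a',\cdot)$ have a common zero in $U$.

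The reduced numerator $P_l$ of $\Psi_l$ is irreducible by Schinzel's theorem. If it did not divide $G$, then B\'ezout's identity in $\R(a')[a_n]$ would give a nonzero polynomial in $a'$ alone in the ideal $(P_l,G)$. That polynomial would vanish on $E_\infty$, which has positive measure. Hence $P_l$ divides $G$ for every $l$.

Apply Lemma~\ref{lem:cells}, and pick a point with $G(\cdot,b)\neq0$ in each of its $R$ bounded open sets. For small $\delta>0$ and large $\nu$, we have $|G_\nu(\cdot,b)|^2>\delta$ at these points and $|G_\nu(\cdot,b)|^2<\delta$ on the boundaries. So the set \eqref{eq:super} for $G_\nu$ has at least $R$ components. Scaling only changes $\delta$, so Lemma~\ref{lem:prog} allows fewer than $3^{n+6\Phi+4K}=R$, a contradiction.
\end{proof}
\end{proposition}

\subsection{Multiscale Datasets}
For large $N$, let
\begin{align*}
K&=\lfloor(\log_2N)^{1/3}\rfloor,& B&=2^K,\\
D&=\lfloor K^{-1}\log_2(N/2)\rfloor,& M&=B^D,
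\end{align*}
and $n=N-M-2$. Then $N/(2B)<M\leq N/2$, and \eqref{eq:Phi} gives
\begin{align}\label{eq:size}
\frac\Phi2=(1+o(1))\frac{n}{12}\log_3K\geq\frac{N\ln\ln N}{80}.
\end{align}
Our datasets consist of the points $0$ and $1$, a fixed set of $M$ \emph{candidates}, $n-1$ \emph{free} samples $\xi_j$, and one \emph{steering} sample $s$.

Choose $0<h\leq1/4$ with $\psi'>0$ on $[-2h,2h]$, and let $J=[\frac12-h,\frac12+h]$. If $z$, the candidates and the free samples all equal $\frac12$, then $C'(z)=\psi(\frac12-s)$. This has opposite signs at the two ends of $J$. By continuity, there is $\rho\in(0,h)$ such that the signs stay opposite when all those points lie in $I=[\frac12,\frac12+\rho]$. Since $C'(z)$ is strictly decreasing in $s\in J$, exactly one $s\in J$ then gives $\theta=z$. Put
\begin{align*}
\gamma=3^{-\Phi M}N^{-1}|\chi(I)|^{n-1},\qquad\Lambda=\max_{[-1,1]}|\psi'|.
\end{align*}

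\begin{definition}\label{def:hard}
Let $\epsilon_1=\rho/B$. Given $\epsilon_1,\ldots,\epsilon_i$, define for each word $\sigma\in\{0,\ldots,B-1\}^i$
\begin{align*}
z_\sigma&=\tfrac12+\sigma_1\epsilon_1+\dots+\sigma_i\epsilon_i,\\
c_\sigma&=\psi(z_\sigma)+\psi(z_\sigma-1)+B^{D-i}\sum_{|\sigma'|=i}\psi(z_\sigma-z_{\sigma'}).
\end{align*}
Let $\Psi_\sigma$ be the corresponding function \eqref{eq:Psi}. Take $\eta_i>0$ small enough for Proposition~\ref{prop:joint} with this $\gamma$ and any $K$ distinct words of length $i$. Then set
\begin{align*}
\epsilon_{i+1}=\min\left\{\frac{\epsilon_i}{2B},\frac{\eta_i}{BN\Lambda}\right\}.
\end{align*}
The candidates are the points $z_\tau$ with $|\tau|=D$. For $\xi\in I^{n-1}$, let $X(\xi,\tau)$ be the dataset whose steering sample $s(\xi,\tau)\in J$ gives $\theta=z_\tau$. The \emph{hard distribution} draws $\tau$ uniformly and, independently, $a'=(\chi(\xi_j))_j$ uniformly from $\chi(I)^{n-1}$.
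\end{definition}

If $\tau$ extends a word $\sigma$ of length $i$, then
\begin{align}\label{eq:tail}
0\leq z_\tau-z_\sigma<B\epsilon_{i+1}.
\end{align}
So the points of each level are distinct and lie in $I$. For almost every $\xi$, no other sample of $X(\xi,\tau)$ equals $z_\tau$, since each such coincidence is a nontrivial analytic equation in $\xi$. The index of $z_\tau$ is then the only correct answer.

\begin{lemma}\label{lem:close}
Let $\tau,\tau'$ be words of length $D$ that extend $\sigma$, where $1\leq|\sigma|=i<D$. Then $|\Psi_\sigma(a',\chi(s))|\leq\eta_i$ for all $s$ between $s(\xi,\tau)$ and $s(\xi,\tau')$.
\begin{proof}
In the identity $C'(z_\tau)=0$, replace $z_\tau$ and every candidate by its ancestor at level $i$. The sum becomes $\Psi_\sigma(a',\chi(s(\xi,\tau)))$. By \eqref{eq:tail}, each of its $N$ terms changes by at most $\Lambda B\epsilon_{i+1}$. This proves the bound at $s(\xi,\tau)$, and likewise at $s(\xi,\tau')$. Monotonicity in $s$ gives it in between.
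\end{proof}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $L$ be admissible and singular. Every randomized algorithm of cost at most $\frac1{80}N\ln\ln N$ finds the medoid with probability at most $N^{-1+o(1)}$ under the hard distribution.
\begin{proof}
By averaging and \eqref{eq:size}, it suffices to treat one tree of depth at most $\Phi/2$.

\emph{Fixing the paths.} The \emph{pattern} of $a'$ records, for each $\tau$, the leaf reached by $X(\xi,\tau)$. There are at most $3^{\Phi M}$ patterns. Those that occur on a set of measure less than $\gamma$ have total probability at most $1/N$. Fix any other pattern, and let $E_0$ be the set on which it occurs.

Call $\tau$ \emph{solved} if its leaf names $z_\tau$. Call a word $\sigma$ \emph{live} if it has at least two solved extensions. For a live word, let $w_\sigma$ be the last node common to the paths of all its solved extensions, and let $T_\sigma$ be its depth. These paths end at different leaves, so $w_\sigma$ is a sign test. If $\sigma'$ is a live child of $\sigma$, then $w_{\sigma'}$ is at or below $w_\sigma$. Call $\sigma'$ \emph{cheap} if
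\begin{align*}
T_{\sigma'}-T_\sigma<\Phi/(2K).
\end{align*}

\emph{A live word has fewer than $K$ cheap children.} Suppose that $\sigma^1,\ldots,\sigma^K$ are cheap children of $\sigma$, of length $i$. Treat $0$, $1$ and the candidates as constants. Run the nonbranching steps on the path to $w_\sigma$. Then run, one path after another, those from $w_\sigma$ to each $w_{\sigma^l}$. Every one of these paths is followed by an actual input, so the zero function is never inverted. Mark the value $F_l$ tested at $w_{\sigma^l}$. It is nonzero, because it takes two different signs. We obtain a program of length
\begin{align*}
S\leq T_\sigma+\sum_l(T_{\sigma^l}-T_\sigma)<\Phi.
\end{align*}

Take $a'\in E_0$ and any $l$. Two solved extensions $\tau,\tau'$ of $\sigma^l$ leave $w_{\sigma^l}$ along different edges. Their inputs differ only in the steering sample. Either $W$ vanishes at one of the two inputs, or the polynomial $W^2F_l$ has different signs at them. In both cases, $G$ has a zero on the closed segment joining them. By Lemma~\ref{lem:close}, we have $|\Psi_{\sigma^l}|\leq\eta_i$ at this zero. Since $E_0$ has measure at least $\gamma$, Proposition~\ref{prop:joint} gives $S\geq\Phi$, a contradiction.

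\emph{Counting.} All prefixes of a live word are live. At most $K$ of its nonempty prefixes fail to be cheap, because the depth is at most $\Phi/2$. For a given length below $D$, there are at most $D^K$ choices for these positions, $B^K$ choices for their letters, and $K^D$ choices for the other letters. So there are at most $D^{K+1}B^KK^D$ live words.

If at least two words are solved, each is determined by its longest live prefix and the next letter. Since $D=O(K^2)$, the number of solved words is at most
\begin{align*}
(DB)^{K+1}K^D=2^{O(K^2\log K)}=N^{o(1)}.
\end{align*}
The success probability is therefore at most $1/N+N^{o(1)}/M=N^{-1+o(1)}$.
\end{proof}
\end{theorem}

\begin{remark}
A blind guess succeeds with probability $1/N$, so the exponent $-1$ cannot be lowered. On the hard datasets, $\theta$ is itself a sample. The theorem thus also applies to finding the largest sample not exceeding $\theta$, and hence to the enclosing pair of \cite{gg21}.
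\end{remark}

\section{Faster Selection by Merging Samples}\label{sec:upper}
\subsection{Search with Several Pivots}
For an integer $m\geq1$, consider the following search.
\begin{enumerate}
\item Declare all samples active.
\item Among the $A$ active samples, select as pivots those of rank $\lceil jA/(m+1)\rceil$ for $j=1,\ldots,m$. Evaluate $C'$ at the pivots.
\item Record the largest pivot with $C'\leq0$, if any, as the left bound. Record the smallest pivot with $C'>0$, if any, as the right bound.
\item Keep active only the samples strictly inside the recorded bounds. If any remain, go to Step 2.
\item Output the better of the final bounds.
\end{enumerate}
The final bounds are the samples adjacent to $\theta$, so the output is a medoid. Each round leaves at most $A/(m+1)$ active samples. With linear-time selection \cite{bfprt}, all work except the evaluations of $C'$ takes $O(N\log(m+1))$ scalar steps.

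\subsection{Evaluation from Merged Blocks}
In the variable $z=\chi(x)$, each term $\psi(x-x_i)$ is a ratio of polynomials of degree at most some constant $d$. Its coefficients cost $O(1)$ steps, and its denominator has no zero in $U$. We divide the samples into blocks of size at most $\ell$. Within each block, we add the terms along a balanced tree \cite{borodin}, using
\begin{align}\label{eq:merge}
\frac{P_1}{Q_1}+\frac{P_2}{Q_2}=\frac{P_1Q_2+P_2Q_1}{Q_1Q_2}.
\end{align}
Each block becomes one fraction of degree at most $d\ell$.

\begin{lemma}\label{lem:batch}
Let $m\geq2$ be a power of two with $m=N^{o(1)}$. After $O(N\log^2m)$ scalar steps, $C'$ can be evaluated at any $m$ samples in $O(N)$ scalar steps.
\begin{proof}
We use the standard devices of caching and adding Fourier transforms \cite{bernstein}. Complex numbers are stored as pairs of reals. Take $\ell=m^2$. With fast multiplication, merging costs $O(m^2\log^2m)$ per block. Write each resulting numerator or denominator as
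\begin{align*}
P(z)=\sum_{j=0}^{dm}P_j(z)z^{jm},\qquad\deg P_j<m.
\end{align*}
Store the values of every $P_j$ at the $2m$-th roots of unity. This costs $O(m^2\log m)$ per block.

Given $p_1,\ldots,p_m\in U$, let $Y_j$ be the remainder of $z^{jm}$ modulo $\prod_i(z-p_i)$. Compute the values of all $Y_j$ at the same roots of unity. Also compute the $m\times2m$ matrix that interpolates from these roots to the points $p_i$. This work is shared by all blocks and costs $m^{O(1)}=O(N)$.

The polynomial $\sum_jP_jY_j$ has degree below $2m$ and agrees with $P$ at each $p_i$. Its values at the roots of unity take $O(m^2)$ steps, and so does multiplication by the matrix. There are $O(N/m^2)$ blocks, which gives the bound.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
For every admissible loss, a medoid can be found deterministically in $O(N\log\log N)$ steps, and also in $O(N\log^{2/3}N)$ scalar steps. If the loss is not singular, $O(N)$ scalar steps suffice.
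\begin{proof}
First, take $m=1$ and $\ell=\lceil\log_2N\rceil$. Each coefficient in \eqref{eq:merge} is one step, so merging costs $O(N\log\ell)$. Once the powers of $z$ are known, each block is evaluated by two inner products and a division. An evaluation of $C'$ thus costs $O(\ell+N/\ell)$, and all $O(\log N)$ evaluations cost $O(N)$.

Next, take $m=2^{\lceil(\log_2N)^{1/3}\rceil}$. By Lemma~\ref{lem:batch}, the scalar cost is
\begin{align*}
O\left(N\log^2m+\frac{N\log N}{\log m}\right)=O(N\log^{2/3}N).
\end{align*}

Finally, if $\psi$ has no pole, then $C'$ is a polynomial or Laurent polynomial in $z$ of bounded degree. Its coefficients take $O(N)$ scalar steps, after which each evaluation takes $O(1)$. Use $m=1$.
\end{proof}
\end{theorem}

\begin{corollary}
The medoid of an admissible loss can be found in linear time if and only if $L'$ has no complex pole. Otherwise, its complexity in the model of Definition~\ref{def:model} is $\Theta(N\log\log N)$.
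\end{corollary}

\section{Optimality of Binary Search for Black-Box Losses}\label{sec:oracle}
The methods of \cite{gg21,gg22} only evaluate the loss or its derivative. We now show that $N\log N$ is optimal for such methods, even if the loss is promised to be arbitrarily close to $L_H$. Fix $k$ as in Lemma~\ref{lem:strict}.

\begin{definition}
For a real polynomial $q$, let
\begin{align*}
L_q=L_H+q\circ L_H,\qquad\|q\|=\max_{[-1/4,0]}(|q|+|q'|+|q''|),
\end{align*}
and let $C_q$ be the corresponding objective. A \emph{query} at $t\in\R$ returns $L_q(t)$ and $L_q'(t)$.
\end{definition}

The proof of Lemma~\ref{lem:strict} works for any probability measure on $[0,1]$. By weak compactness, $\max(|C'|,C'')/N$ has a positive lower bound on $[0,1]$ that is uniform over datasets. Hence there is $\delta_0\in(0,1)$ such that $L_q$ is admissible whenever $\|q\|\leq\delta_0$. It is then an increasing transform of $L_H$, so it belongs to the extended family of \cite{gg22}. The search with $m=1$ finds its medoid with $O(N\log N)$ queries.

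\begin{theorem}\label{thm:oracle}
For every $\delta\in(0,\delta_0]$ and all large $N$, there is a dataset in $[0,1]$ with the following property. Any deterministic procedure that finds its medoid for all $L_q$ with $\|q\|\leq\delta$ needs $(\frac14-o(1))N\log_2N$ queries in the worst case. All other computation may be free.
\begin{proof}
\emph{The dataset.} Here let $D=\lfloor\log_2(N/2)\rfloor$ and $n=N-2^D-3$. Choose distinct $\xi_1,\ldots,\xi_n$ slightly above $\frac12$, and $s\in(0,\frac12)$ with
\begin{align*}
L_H'(\tfrac12-s)=\sum_jL_H'(\xi_j-\tfrac12).
\end{align*}
Since $L_H'$ increases on $[0,\frac12]$, the numbers $0$, $\xi_j-\frac12$, $\frac12-s$ and $\frac12$ are all distinct. Let $10\epsilon_0$ be their least gap. The scales $\epsilon_{i+1}\leq\epsilon_i/8$ are chosen below. For $\sigma\in\{-1,1\}^i$, set
\begin{align*}
z_\sigma=\tfrac12+\sum_{j\leq i}\sigma_j\epsilon_j,\qquad I_\sigma=\left(z_\sigma-\tfrac{\epsilon_i}2,z_\sigma+\tfrac{\epsilon_i}2\right).
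\end{align*}
The intervals of the two children of $\sigma$ are disjoint subsets of $I_\sigma$. The samples are $0$, $1$, $s$, the $\xi_j$, and the $z_\tau$ with $|\tau|=D$. The last group is symmetric about $\frac12$, so $C_0'(\frac12)=0$. A query $t$ \emph{hits} $\sigma$ if $\xi_j-|t|\in I_\sigma$ for some $j$. This $j$ is unique.

\emph{Moving the minimizer.} Suppose that $|\sigma|=i<D$, $\|q\|\leq\delta$ and $C_q'(z_\sigma)=0$. Suppose also that at most $N^2$ queries have been answered, and fewer than $n$ of them hit $\sigma$. We claim that for any extension $\tau$ of $\sigma$, a change of $q$ of norm at most $\delta/D$ preserves all answers and gives $C_q'(z_\tau)=0$.

Choose an index $j$ that accounts for no hit, and let $w_0=L_H(z_\tau-\xi_j)$. Let $\mathcal{T}$ consist of the answered queries and the numbers $z_\tau-x$ for all samples $x\neq\xi_j$. For $t\in\mathcal{T}$, the numbers $|t|$ and $\xi_j-z_\tau$ differ by at least $\epsilon_i/4$. Define
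\begin{align*}
p(w)=(w-w_0)\prod_{t\in\mathcal{T}}(w-L_H(t))^2.
\end{align*}
Adding $\lambda p$ to $q$ preserves all answers and changes $C_q'(z_\tau)$ by
\begin{align*}
\lambda\,p'(w_0)L_H'(z_\tau-\xi_j).
\end{align*}
The loss $L_H$ is strictly increasing in $|t|$, and $\xi_j-z_\tau\geq9\epsilon_0$. So the coefficient of $\lambda$ is bounded away from zero, and $\|p\|$ is bounded above, in terms of $N,k,\epsilon_0,\epsilon_i$ only. Meanwhile, $|z_\tau-z_\sigma|\leq2\epsilon_{i+1}$ gives $C_q'(z_\tau)=O(N\epsilon_{i+1})$. The claim follows if $\epsilon_{i+1}$ is small enough in terms of these quantities and $\delta$. This fixes the scales independently of the procedure.

\emph{The adversary.} Start with $q=0$ and the empty word, and answer according to $L_q$. Suppose that $|\sigma|<D$ and a pending query would be the $n$-th hit of the current word $\sigma$. One child is hit by at most $n/2$ of these $n$ queries. Move to that child using the claim, and then answer. Each move takes at least $n/2$ new queries.

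If the procedure stops after fewer than $nD/2$ queries, then $|\sigma|<D$. One more use of the claim makes any chosen full extension of $\sigma$ the unique medoid, without changing an answer. There are at least two such extensions, and at most $D$ changes of $q$ in total. So the output is wrong for some $\|q\|\leq\delta$. Finally, $nD/2\geq(\frac14-o(1))N\log_2N$.
\end{proof}
\end{theorem}

\section{Discussions and Conclusion}\label{sec:conc}
The results show how far the $O(N\log N)$ bound of \cite{gg22} can be improved. With black-box access to the loss, no deterministic improvement is possible. With the formula of the loss, it can be improved, but not to the linear time of the mean, the median and the Huber estimate. When inner products have unit cost, the exact order is $N\log\log N$.

For scalar algorithms, we have not closed the gap between $N\log\log N$ and $N\log^{2/3}N$. By Theorem~\ref{thm:upper}, a stronger lower bound must use the fact that a scalar operation has only two operands. Its degree alone is not enough.

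Theorem~\ref{thm:lower} concerns exact answers in exact arithmetic. The hard datasets have extremely small gaps, so the theorem does not bound the cost of approximation to a fixed accuracy. It also does not cover machines that take roots, round, or evaluate further exponentials.

\end{document}
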